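\documentclass{amsart}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[hidelinks]{hyperref}
\usepackage[ruled,linesnumbered]{algorithm2e}
\def\Step#1{\par\smallskip\noindent\texttt{#1}}
\def\cC{{\mathcal C}}
\def\cD{{\mathcal D}}
\def\cR{{\mathcal R}}
\def\uopt{u_{\rm opt}}
\DeclareMathOperator\dist{dist}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lem}[equation]{Lemma}
\newtheorem{thm}[equation]{Theorem}
\theoremstyle{definition}
\newtheorem{defn}[equation]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[equation]{Remark}

\begin{document}
\title[Optimality of every model found via SGD]{Optimality of every model
found via Stochastic Gradient Descent with a validation-driven learning rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For convex Lipschitz objectives, no learning rate schedule fixed in advance
makes the current iterate of Stochastic Gradient Descent (SGD) optimal at all
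times: a factor $\sqrt{\log T}$ is lost. We show that nothing is lost if the
learning rate reacts to a validation loss. In any dimension, without knowing
$T$, and using $O(T)$ examples in total, plain projected SGD can keep
\emph{all} its iterates between times $T$ and $2T$ within
$O(\sqrt{\log(1/\delta)/T})$ of the minimum, with probability $1-\delta$. This
is the minimax rate for a single model and a known horizon. Under strong
convexity the bound becomes $O(\log(1/\delta)/T)$. The proof shows that along
an SGD path a validation set of size $O(T)$ can be consulted adaptively at
every step and still track the objective to accuracy $O(1/\sqrt T)$.
\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
\subsection{Motivation}
The model one takes away from SGD is usually the one that is in memory when
training is interrupted. We study how good this model can be guaranteed to be.

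We work in the supervised learning setting of \cite{Sch}. The set
$\cC\subset\mathbb R^N$ is compact and convex, with diameter $D$ and projection
$\pi_\cC$. An \emph{example} is a convex loss $\varphi:\cC\to\mathbb R$ drawn
from a distribution $\cD$, together with a measurable choice of subgradient
satisfying $\|\partial\varphi\|\le G$. Once drawn, it can be evaluated at any
point. The objective is $f=E[\varphi]$, and $\partial f=E[\partial\varphi]$ is a
subgradient of $f$. By SGD we mean the recursion
\begin{equation}\label{eq:sgd}
u_{t+1}=\pi_\cC\bigl(u_t-\varepsilon_t\,\partial f_{t+1/2}(u_t)\bigr),
\end{equation}
where $f_{t+1/2}$ is a fresh example and $\varepsilon_t\ge0$ is a scalar.

Schioppa \cite{Sch} asked whether the final model is nearly optimal with high
probability. For a smoothed variant of \eqref{eq:sgd} he obtained an error
$O(\varepsilon\log\frac1\varepsilon)$ after $O(\varepsilon^{-6})$ steps, by
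arguing that some iterate is good and that the objective cannot rise much
afterwards. He conjectured that adapting the learning rate to the size of the
gradient would bring this down to $O(\varepsilon^{-2}\log\frac1\varepsilon)$
steps.

That count has since been reached without adaptivity. For
$\varepsilon_t\propto1/\sqrt t$ the final error is $O(\log T/\sqrt T)$ in
expectation \cite{SZ} and with high probability \cite{HLPR}. The logarithm is
necessary for this schedule \cite{HLPR}, even in dimension one \cite{BCC}.
Schedules that depend on the horizon $T$ attain the optimal rate $1/\sqrt T$ at
time $T$ \cite{JNN,ZG,LZ}. When $T$ is unknown there is a barrier: Kornowski and
Shamir \cite{KS}, confirming a conjecture of \cite{JNN}, proved that the best
rate of a fixed schedule is $\Theta(GD\sqrt{\log T/T})$. See \cite{SC} for the
strongly convex case, and \cite{LCW} for time-uniform bounds for fixed schedules
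on smooth objectives. The barrier can be avoided by building an average into the
iterate \cite{Cut,DYM}, but this changes the recursion \eqref{eq:sgd}. So
Schioppa's suggestion of adaptivity leads to the following question:
\begin{itemize}
\item[\textbf{Q1:}] Can the learning rate in \eqref{eq:sgd} be chosen from the
data so that \emph{every} model along the run is as good as the best model that
could be learned from the same number of examples?
\end{itemize}
We measure this by
\begin{equation}\label{eq:MT}
M_T=\max_{T\le t\le2T}f(u_t)-\min_\cC f .
\end{equation}
The maximum matters. The expected error at one fixed time can be repaired by
inserting zero steps, so that SGD runs at a random speed and $u_t$ is a random
iterate in disguise. That leaves all the bad models on the path. A bound on
$M_T$ excludes them, and also covers stopping times that depend on the run.

We answer \textbf{Q1} affirmatively with a version of an old heuristic
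\cite{VMR}: lower the learning rate when the loss goes up, and restore it when
the loss comes down. There are three issues to overcome.
\begin{itemize}
\item[\textbf{I1:}] A subgradient step need not be a descent step, however short
it is. A rule that slows down whenever the loss rises may stall.
\item[\textbf{I2:}] The loss must be estimated at each of $T$ steps from $O(T)$
examples, and each estimate influences the next model. General methods for
reusing a validation set \cite{DFH,BNS,Bla} then guarantee an accuracy of only
about $T^{-1/4}$.
\item[\textbf{I3:}] A plain union bound over the steps would cost the factor
$\sqrt{\log T}$ that we are trying to remove.
\end{itemize}

\subsection{Warm-up: the deterministic case}
We divide the run into stages. A stage has $n=2^J$ steps, a radius $R>0$ and a
confidence parameter $\ell\ge1$, and its times are numbered $0,\dots,n$. With an
absolute constant $K\ge128$, fixed in Lemma~\ref{lem:acc}, put
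\begin{equation}\label{eq:par}
B=KGR\sqrt{\frac\ell n},\qquad b_i=2^{-i}B,\qquad
\eta_i=4^{-i}\,\frac{4R^2}{nB}\qquad(i\ge0).
\end{equation}

Suppose for the moment that $\Delta(s,t)=f(u_t)-f(u_s)$ is available. We keep a
stack of times $s_0<\dots<s_m$, initially the single time $0$. After computing
$u_t$ we update the stack by pseudocode~\ref{al:stack}. The top index of the
updated stack is the \emph{level} $m_t$, and the next learning rate is
$\varepsilon_t=\eta_{m_t}$.

\begin{algorithm}
\SetKwInOut{Input}{input}
\Input{a stack $(s_0,\dots,s_m)$ and the current time $t$.}
\uIf{$\Delta(s_0,t)\le-b_0$}{reset the stack to $(t)$\;}
\uElseIf{$\Delta(s_i,t)\le b_i$ for some $i\le m$}{cut the stack to
$(s_0,\dots,s_i)$, for the least such $i$\;}
\Else{extend the stack to $(s_0,\dots,s_m,t)$\;}
\caption{Stack update}\label{al:stack}
\end{algorithm}

Thus, whenever the loss rises by more than the current tolerance, the tolerance
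is halved and the learning rate is divided by four. The tolerances are summable,
so the loss never rises by more than $O(B)$ (Lemma~\ref{lem:rise}). A potential
built from the distances to the sublevel sets recorded in the stack shows that
the method does not stall (Lemma~\ref{lem:pot}). This settles \textbf{I1}.

\subsection{The stochastic setting}
Now $\Delta(s,t)$ has to be estimated. A \emph{block of depth}
$j\in\{0,\dots,J\}$ is one of the $2^j$ intervals obtained by cutting $[0,n]$
into equal parts. Each depth has its own validation set $S_j$, consisting of
$h_j$ fresh examples, and its own number of votes $k_j$:
\begin{equation}\label{eq:hk}
h_j=\Bigl\lceil\frac n{(j+1)^2}\Bigr\rceil,\qquad k_j=n2^{-j}(j+1)^6 .
\end{equation}
When a block $I=[a,a']$ of depth $j$ is completed, let
\[
q_I(\varphi)=\frac{\varphi(u_{a'})-\varphi(u_a)}{G\|u_{a'}-u_a\|}\in[-1,1],
\]
with $q_I=0$ if $u_{a'}=u_a$. A \emph{vote} draws $\varphi$ uniformly from $S_j$
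and returns $+1$ with probability $\frac12+\frac14q_I(\varphi)$, and $-1$
otherwise. We take $k_j$ independent votes and set
\[
\Delta_I=2G\|u_{a'}-u_a\|\times(\text{average of the votes}).
\]
The estimate $\Delta(s,t)$ is the sum of the $\Delta_I$ over the maximal blocks
contained in $[s,t]$. There are at most two of these at each depth.

We add a safeguard against rare events. The \emph{level} of a block $[a,a']$ is
$\min_{a\le t<a'}m_t$. A block of depth $j$ and level $i$ is \emph{fast} if
\begin{equation}\label{eq:rho}
\|u_{a'}-u_a\|>\rho_{ij}:=2^{-i}R\sqrt{128(j+1)2^{-j}} .
\end{equation}
We call the resulting stage \emph{Monitored SGD}, abb.~MSGD,
pseudocode~\ref{al:msgd}.

\begin{algorithm}
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{$u_0\in\cC$, length $n=2^J$, radius $R$, confidence parameter $\ell$.}
\Output{the iterates $u_1,\dots,u_n$.}
draw $S_0,\dots,S_J$ and set the stack to $(0)$\;
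\For{$t\gets1$ \KwTo $n$}{
 draw a fresh example $f_{t-1/2}$\;
 $u_t\gets\pi_\cC\bigl(u_{t-1}-\eta_{m_{t-1}}\partial f_{t-1/2}(u_{t-1})\bigr)$\;
 compute $\Delta_I$ for the blocks $I$ that end at $t$\;
 \If{some block contained in $[s_0,t]$ is fast}{
  \emph{freeze}: leave the loop and use learning rate $0$ up to time $n$\;}
 update the stack by pseudocode~\ref{al:stack}\;
}
\caption{Monitored SGD}\label{al:msgd}
\end{algorithm}

\emph{Anytime Monitored SGD}, abb.~AMSGD, starts at any $u_1\in\cC$ and, for
$J=0,1,\dots$, runs MSGD from time $2^J$ to time $2^{J+1}$. Each stage continues
from the current iterate, so the whole run is a single instance of
\eqref{eq:sgd}. By time $t$ it has drawn at most $7t$ examples, validation
included, since $\sum_jh_j\le3n$.

Theorem~\ref{thm:main} shows that, with $R=D$ and according to the choice of
$\ell$,
\begin{gather}
E[M_T]=O\Bigl(\frac{GD}{\sqrt T}\Bigr),\label{eq:i1}\\
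M_T=O\Bigl(GD\sqrt{\frac{\log(1/\delta)}T}\Bigr)
\quad\text{with probability }1-\delta,\label{eq:i2}
\end{gather}
for every $T$. The constants are absolute. These rates match the classical lower
bounds for any method that sees $O(T)$ examples and returns one model (see
\cite{NY}; linear losses with a biased random sign suffice).

The remaining issues are resolved by the geometry of the path. A block of depth
$j$ moves the iterate by only about $2^{-j/2}R$. So the numerous queries concern
nearby models and need little relative accuracy, while the queries that need high
accuracy are few. This handles \textbf{I2}. The errors are summable over the
depths even after a union bound within each depth, which handles \textbf{I3}.

Several ingredients are borrowed. Comparing an iterate with earlier ones is the
idea behind \cite{SZ}. The voting mechanism is Blanc's \cite{Bla}, and the
principle that stable answers prevent overfitting comes from \cite{DFH,BNS}.
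Dyadic blocks are used in the same way in private counting \cite{DNPR,CSS}.

\subsection{Summary}
\begin{itemize}
\item Theorem~\ref{thm:main} gives \eqref{eq:i1} and \eqref{eq:i2}. For
$\mu$-strongly convex $f$ it gives the rates $G^2/(\mu T)$ and
$G^2\log(1/\delta)/(\mu T)$. The high probability bounds hold for all times at
once if $\log\log t$ is added to $\log(1/\delta)$.
\item Theorem~\ref{thm:lower} shows that random schedules, and learning rates
that adapt only to the sizes of the gradients, lose a factor $\sqrt{\log T}$ in
\eqref{eq:i1} already in dimension one.
\end{itemize}
Optimality here refers to the numbers of examples and of SGD steps. The monitor
stores its validation sets and makes $O(t\log^7t)$ loss evaluations by time $t$.
We have not optimized this overhead or the constants.

Section~\ref{sec:det} contains the pathwise analysis of the stack, and
Section~\ref{sec:sto} the probabilistic arguments.

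\section{The deterministic case}\label{sec:det}
The two lemmas of this section hold for every realization of a stage. We state
them with errors in the estimates and in the gradients, so that they can be
reused in Section~\ref{sec:sto}.

\subsection{Conventions}\label{sec:conv}
When analyzing one stage we divide distances by $R$ and values by $GR$, so that
$G=R=1$. Then
\begin{equation}\label{eq:theta}
\eta_iB=\frac{4^{1-i}}n,\qquad
\theta:=\frac B{\eta_0}=\frac{K^2\ell}4\ge4096\,\ell,\qquad
\eta_i\le\frac{b_i}\theta .
\end{equation}
We write $F_t=f(u_t)$ and $g_t=\partial f_{t+1/2}(u_t)$. As $f$ and $\pi_\cC$ are
$1$-Lipschitz, $|F_{t+1}-F_t|\le\varepsilon_t$.

A time $t$ is \emph{live} if $t=0$ or the stack is updated at $t$. Without a
freeze all times are live. Otherwise the live times are those strictly before
the freeze. The \emph{stack at time $t$} is the stack after the update. Finally,
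$j(s,t)$ is the least depth of a block contained in $[s,t]$, so that
$t-s\ge n2^{-j(s,t)}$.

\begin{defn}[Accuracy]\label{def:acc}
Let $\lambda\ge1$. The estimates are \emph{$\lambda$-accurate} if, for each live
$t\ge1$ and each entry $s_i$ of the stack at time $t-1$,
\[
|\Delta(s_i,t)-(F_t-F_{s_i})|\le\frac{\lambda b_i}{2(j(s_i,t)+1)} .
\]
\end{defn}

\subsection{Bounding the rise of the objective}
\begin{lem}\label{lem:rise}
If the estimates are $\lambda$-accurate, then
\begin{equation}\label{eq:rise}
\max_{t\le n}F_t-F_0\le4\cdot2^\lambda B .
\end{equation}
If they are $1$-accurate, then at each live time $t$, with stack
$(s_0,\dots,s_m)$,
\begin{gather}
F_t-F_{s_i}\ge b_i/2\qquad(0\le i<m),\label{eq:above}\\
-2B\le F_t-F_{s_0}\le4B,\label{eq:band}\\
F_t\le F_s+6B\qquad(0\le s\le t).\label{eq:mono}
\end{gather}
\end{lem}
\begin{proof}
\Step{Step 1: The height above the bottom entry.}
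At a live time $t$, either $s_m=t$ or $\Delta(s_m,t)\le b_m$. In both cases
$F_t-F_{s_m}\le\frac32\lambda b_m$.

For $i<m$, the entry $s_{i+1}$ was added by an extension, so $s_i$ was the top
entry at time $s_{i+1}-1$. Applying the previous bound at that time and adding
one step,
\[
F_{s_{i+1}}-F_{s_i}\le\tfrac32\lambda b_i+\eta_i\le2\lambda b_i .
\]
Summing over the stack gives
\begin{equation}\label{eq:height}
F_t-F_{s_0}\le2\lambda\sum_{i\ge0}b_i=4\lambda B .
\end{equation}

\Step{Step 2: Resets.}
When a reset replaces the bottom entry $s_0$ by $t$, we have
\begin{equation}\label{eq:reset}
F_t-F_{s_0}\le-B+\frac{\lambda B}{2(j(s_0,t)+1)} .
\end{equation}
The right hand side is at most $\lambda B/2$. It is positive only if
$j(s_0,t)<\lambda/2$, and then $t-s_0\ge n2^{-\lambda/2}$. So at most
$2^{\lambda/2}$ resets increase the value at the bottom entry. The step leading
to a freeze adds at most $\eta_0\le B$. With \eqref{eq:height},
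\[
\max_{t\le n}F_t-F_0\le\Bigl(\frac\lambda2\,2^{\lambda/2}+4\lambda+1\Bigr)B
\le4\cdot2^\lambda B,
\]
where we used $\lambda\ge1$ and $x\le0.6\cdot2^x$.

\Step{Step 3: The case $\lambda=1$.}
Each entry below the top satisfies $\Delta(s_i,t)>b_i$, which gives
\eqref{eq:above}. Either $s_0=t$ or $\Delta(s_0,t)>-B$, which together with
\eqref{eq:height} gives \eqref{eq:band}. By \eqref{eq:reset} the value at the
bottom entry never increases. Hence \eqref{eq:band} at the times $s$ and $t$
gives \eqref{eq:mono}.
\end{proof}

\subsection{A potential for the stack}
Let $\uopt$ be the minimizer of $f$ nearest to $u_0$ and let
$r=\max(1,\|u_0-\uopt\|)$. We treat $\uopt$ as a permanent entry of index $-1$,
by setting
\[
A_{-1}=\{\uopt\},\qquad F_{s_{-1}}=f(\uopt),\qquad b_{-1}=2Br^2 .
\]
At a live time $t$ with stack $(s_0,\dots,s_m)$, let
$A_i=\{u\in\cC:f(u)\le F_{s_i}\}$ for $0\le i\le m$, and define
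\[
\Phi_t=\sum_{i=-1}^mW_i\dist(u_t,A_i)^2,\qquad W_i=\frac4{\eta_{i+1}b_i}.
\]
We call $t$ \emph{high} if it is live and $F_t-F_{s_i}\ge b_i/2$ for all
$-1\le i<m$. The point of the next lemma is that a step taken at a high time
gains one unit, however small its learning rate is.

\begin{lem}\label{lem:pot}
One has $\Phi_0\le n/2$. At each high time $t$ there is a vector $V_t$,
determined by the run up to time $t$, such that
$\|V_t\|^2\le128\,\Phi_t/\theta$ and, if $t+1$ is live,
\begin{equation}\label{eq:pot}
\Phi_{t+1}\le\Phi_t-1+\langle\partial f(u_t)-g_t,V_t\rangle .
\end{equation}
\end{lem}
\begin{proof}
Since $u_0\in A_0$, we have $\Phi_0\le W_{-1}r^2=2/(\eta_0B)=n/2$.

The update at time $t+1$ can delete terms of the potential and can add a term
that vanishes at $u_{t+1}$. So it suffices to prove \eqref{eq:pot} with the stack
of time $t$ on both sides. Let $p_i$ be the point of $A_i$ nearest to $u_t$. As
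$p_i\in\cC$, nonexpansiveness of $\pi_\cC$ and convexity of $f$ give
\[
\begin{split}
\dist(u_{t+1},A_i)^2&\le\|u_t-\eta_mg_t-p_i\|^2\\
&\le\dist(u_t,A_i)^2+c_i+2\eta_m\langle\partial f(u_t)-g_t,u_t-p_i\rangle,
\end{split}
\]
where $c_i=\eta_m^2-2\eta_m(F_t-f(p_i))$.

For $i<m$ we have $F_t-f(p_i)\ge b_i/2\ge\eta_m$, and so $c_i\le-\eta_mb_i/2$.
All these terms are negative, and $W_{m-1}c_{m-1}\le-2$. For $i=m$, either
$p_m=u_t$ or $F_t>F_{s_m}\ge f(p_m)$. Therefore
\[
W_mc_m\le W_m\eta_m^2=\frac{16\eta_m}{b_m}\le\frac{16}\theta\le1 .
\]
This proves \eqref{eq:pot} with $V_t=2\eta_m\sum_iW_i(u_t-p_i)$. Finally
$W_{i+1}\ge8W_i$, so $\sum_{i\le m}W_i\le2W_m$, and by Cauchy--Schwarz
\[
\|V_t\|^2\le4\eta_m^2\cdot2W_m\Phi_t\le128\,\Phi_t/\theta.\qedhere
\]
\end{proof}

\begin{rem}
With exact values and gradients, and without the safeguard, the analysis ends
here. The potential is nonnegative, so some time $t<n$ is not high. By
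\eqref{eq:above} it satisfies $F_t<f(\uopt)+Br^2$, and by \eqref{eq:mono} no
later value exceeds $F_t+6B$.
\end{rem}

\section{The stochastic case}\label{sec:sto}
We use the maximal form of the Azuma--Hoeffding inequality \cite{Hoe}. If each
of $k$ martingale differences lies, conditionally on the past, in an interval of
length $c$, then the probability that some partial sum reaches $x>0$ is at most
\begin{equation}\label{eq:AH}
\exp\bigl(-2x^2/(kc^2)\bigr).
\end{equation}
We write $\|X\|_p=(E|X|^p)^{1/p}$. The letters $C,C_0,C_1$ denote absolute
constants.

\subsection{Reusing a validation set}
The following lemma is a version of Blanc's guarantee for voting \cite{Bla}. We
need it at all confidence levels at once, so we include a proof, which uses
exchangeable pairs in the manner of \cite{Cha}. For a function $q$ of an example,
$q(S)$ denotes its average over $S$ and $q(\cD)$ its expectation.

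\begin{lem}\label{lem:votes}
Let $S$ consist of $h$ independent examples. Functions $q_1,\dots,q_Q$ with
values in $[-1,1]$ are chosen one after another, and each is answered by $k$
votes on $S$. Each choice may depend on the earlier votes and on a random seed,
which is independent of $S$ and of the randomness used for voting. Let
$\hat q_\nu$ be twice the average of the votes for $q_\nu$, and let
\[
\sigma=\frac1{\sqrt k}+\frac1{\sqrt h}+\frac{\sqrt{Qk}}h .
\]
Then for each $\nu\le Q$ and $p\ge2$,
\[
P\bigl(|\hat q_\nu-q_\nu(\cD)|>C_0\sigma\sqrt p\bigr)\le e^{-p}.
\]
\end{lem}
\begin{proof}
By Markov's inequality it suffices to show
$\|\hat q_\nu-q_\nu(\cD)\|_p\le C\sigma\sqrt p$. The error is at most $3$, so we
may assume $Qk\le h^2$. We condition on the seed. Let $Y\in\{\pm1\}^{Qk}$ be the
list of all votes, and let $P_S(y)$ be the probability that $Y=y$ given $S$. On
$\{Y=y\}$ the query $q_\nu$ is a fixed function $q_y$.

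\Step{Step 1: Replacing one example.}
Write $S=(\varphi_1,\dots,\varphi_h)$, and let $S'$ be obtained by replacing
$\varphi_1$ with an independent copy. Given the earlier votes, a vote for $q$
equals $+1$ with probability $\frac12+\frac14q(S)\in[\frac14,\frac34]$. The
replacement changes this probability by at most $1/(2h)$.

Hence $L=\log(P_S(Y)/P_{S'}(Y))$ is a sum of $Qk$ terms of absolute value at most
$2/h$. Given $S$, $S'$ and the earlier votes, the mean of each term is the
Kullback--Leibler divergence between two Bernoulli laws. It is bounded by the
$\chi^2$-divergence, and so by $\frac{16}3(2h)^{-2}\le2/h^2$. Integrating the
tail bound \eqref{eq:AH},
\begin{equation}\label{eq:L}
\|L_+\|_p\le\frac{2Qk}{h^2}+C\frac{\sqrt{pQk}}h\le C\sigma\sqrt p .
\end{equation}

\Step{Step 2: Overfitting.}
Put $X(y,S)=q_y(S)-q_y(\cD)$ and $X=X(Y,S)$. Abbreviate
$\psi=X(y,S)_+^{p-1}$ and $\psi'=X(y,S')_+^{p-1}$. By symmetry among the
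examples,
\[
E[X_+^p]=E\sum_y\bigl(q_y(\varphi_1)-q_y(\cD)\bigr)P_S(y)\,\psi .
\]
The same expression with $P_{S'}(y)\psi'$ in place of $P_S(y)\psi$ vanishes,
because $\varphi_1$ is independent of $S'$. We subtract it and use that $(S,S')$
is exchangeable:
\[
E[X_+^p]\le2E\sum_y|P_S\psi-P_{S'}\psi'|=4E\sum_y(P_S\psi-P_{S'}\psi')_+ .
\]
Next we use the three bounds
\begin{gather*}
(P_S\psi-P_{S'}\psi')_+\le(P_S-P_{S'})_+\,\psi+P_S\,(\psi-\psi')_+,\\
(P_S-P_{S'})_+\le P_S\,\bigl(\log(P_S/P_{S'})\bigr)_+,\qquad
(\psi-\psi')_+\le\frac{2p}h\,X(y,S)_+^{p-2}.
\end{gather*}
The last one follows from convexity of $x\mapsto x_+^{p-1}$ and from
$|X(y,S)-X(y,S')|\le2/h$. With $x=\|X_+\|_p$, H\"older's inequality now gives
\[
x^p\le4\|L_+\|_p\,x^{p-1}+\frac{8p}h\,x^{p-2}.
\]
Thus $x\le4\|L_+\|_p+\sqrt{8p/h}\le C\sigma\sqrt p$ by \eqref{eq:L}. The same
argument applies to $-X$.

\Step{Step 3: Voting error.}
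Given $S$ and the earlier votes, the $k$ votes for $q_\nu$ are independent with
mean $q_\nu(S)/2$. By \eqref{eq:AH}, $\|\hat q_\nu-q_\nu(S)\|_p\le C\sqrt{p/k}$.
Adding this to the bound on $\|X\|_p$ completes the proof.
\end{proof}

\subsection{Accuracy of the monitor}
\begin{lem}\label{lem:acc}
If the absolute constant $K$ is large enough, then the estimates of MSGD are
$\Lambda$-accurate, where $\Lambda\ge1$ is a random variable with
\begin{equation}\label{eq:Lambda}
P(\Lambda>\lambda)\le2e^{-4\ell\lambda^2}\qquad(\lambda\ge1).
\end{equation}
\end{lem}
\begin{proof}
\Step{Step 1: Single blocks.}
Fix a depth $j$. The set $S_j$ influences the run only through its votes. So
Lemma~\ref{lem:votes} applies to it with $Q=2^j$. The seed consists of the
training examples, the other validation sets, and the random numbers used to vote
on those sets. After a freeze we pad with zero queries. By \eqref{eq:hk} the
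parameter $\sigma$ is at most
\[
\sigma_j=\frac1{\sqrt n}\Bigl(\frac{2^{j/2}}{(j+1)^3}+2(j+1)^5\Bigr).
\]
Let $\Lambda$ be the least number $\ge1$ such that every estimated block
$I=[a,a']$, of any depth $j$, satisfies
\begin{equation}\label{eq:block}
|\Delta_I-(F_{a'}-F_a)|\le\Lambda\,C_0\sigma_j\sqrt{4\ell(j+1)}\;\|u_{a'}-u_a\| .
\end{equation}
Lemma~\ref{lem:votes} with $p=4\ell\lambda^2(j+1)$ gives
\[
P(\Lambda>\lambda)\le\sum_{j\ge0}2^je^{-4\ell\lambda^2(j+1)}
\le2e^{-4\ell\lambda^2}.
\]

\Step{Step 2: Summing over the depths.}
Let $t\ge1$ be live and let $s_i$ be in the stack at time $t-1$. This entry has
been in position $i$ since time $s_i$, so every block in $[s_i,t]$ has level at
least $i$. None of these blocks is fast, because there is no freeze at $t$. So
those of depth $j$ move the iterate by at most $\rho_{ij}$.

With $j_0=j(s_i,t)$, \eqref{eq:block} and \eqref{eq:rho} give
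\[
\begin{split}
|\Delta(s_i,t)-(F_t-F_{s_i})|
&\le2\Lambda C_0\sum_{j\ge j_0}\sigma_j\sqrt{4\ell(j+1)}\,\rho_{ij}\\
&\le C\Lambda\,2^{-i}\sqrt{\frac\ell n}\,
 \sum_{j\ge j_0}\Bigl(\frac1{(j+1)^2}+\frac{2(j+1)^6}{2^{j/2}}\Bigr)\\
&\le\frac{C_1\Lambda\,2^{-i}}{j_0+1}\sqrt{\frac\ell n}.
\end{split}
\]
The constant $C_1$ does not depend on $K$, so we can take $K=\max(128,2C_1)$.
\end{proof}

\subsection{Analysis of MSGD}
The next theorem makes no assumption on the quality of the starting point. This
is what will allow AMSGD to recover from an unlucky stage.

\begin{thm}[Analysis of MSGD]\label{thm:stage}
Run MSGD from any $u_0\in\cC$, and let $\uopt$ be the minimizer nearest to $u_0$.
With probability at least $1-e^{-2\ell}$,
\begin{gather}
f(u_t)\le f(u_s)+6B\qquad\text{for all }0\le s\le t\le n,\label{eq:st1}\\
f(u_n)-f(\uopt)\le6B+B\max\Bigl(1,\frac{\|u_0-\uopt\|^2}{R^2}\Bigr).\label{eq:st2}
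\end{gather}
Moreover, $Z=\max_{0\le t\le n}f(u_t)-f(u_0)$ satisfies $\|Z\|_\ell\le12B$.
\end{thm}
\begin{proof}
We use the conventions of Subsection~\ref{sec:conv}. Let $\mathcal F_t$ be
generated by the validation sets and by everything drawn up to the end of
iteration $t$. The iterate, the stack and the learning rate at time $t$ are
$\mathcal F_t$-measurable, and $E[g_t\mid\mathcal F_t]=\partial f(u_t)$.

\Step{Step 1: Displacement in a block.}
Fix a block $I=[a,a']$ of depth $j$ and length $k=n2^{-j}$, and an integer
$i\ge0$. By \eqref{eq:theta}, $\rho=\rho_{ij}$ satisfies
$\rho^2=32(j+1)k\eta_iB$. Let $\tau$ be the first time $t\ge a$ at which one of
the following holds:
\[
t=a',\qquad t\text{ is not live},\qquad m_t<i,\qquad F_a-F_t>6B,\qquad
\|u_t-u_a\|>\rho .
\]
For $a\le t<\tau$ we have $\varepsilon_t\le\eta_i\le B$, and therefore
\[
\|u_{t+1}-u_a\|^2\le\|u_t-u_a\|^2+13\eta_iB
+2\varepsilon_t\langle\partial f(u_t)-g_t,u_t-u_a\rangle .
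\]
The last term is a martingale difference lying in an interval of length
$4\eta_i\rho$, and $13k\eta_iB\le\rho^2/2$. By \eqref{eq:AH}, the event
$E_{I,i}=\{\|u_\tau-u_a\|>\rho\}$ has probability at most
\[
\exp\Bigl(-\frac{\rho^2}{32k\eta_i^2}\Bigr)=\exp\bigl(-(j+1)4^i\theta\bigr).
\]
There are $2^j$ blocks of depth $j$, and $(j+1)4^i\ge1+i+j$. So the union $E$ of
all the $E_{I,i}$ has probability at most $2e^{-\theta}$.

\Step{Step 2: Freezing is rare.}
Suppose that $\Lambda=1$ and that MSGD freezes at time $t$ because of a fast
block $I=[a,a']\subset[s_0,t]$ of level $i$. All times $t'\in[a,a')$ are live,
have level at least $i$, and share the bottom entry $s_0$. By \eqref{eq:band}
they satisfy $F_a-F_{t'}\le6B$. Since $I$ is fast, $E_{I,i}$ occurs. Hence on
$\{\Lambda=1\}\setminus E$ all times are live, and \eqref{eq:st1} follows from
\eqref{eq:mono}.

\Step{Step 3: Reaching a good model.}
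Now let $\tau$ be the first time that equals $n$, or is not high, or has
$\Phi_\tau>n$. For $t<\tau$, the martingale difference
$\langle\partial f(u_t)-g_t,V_t\rangle$ of Lemma~\ref{lem:pot} lies in an
interval of length $2\|V_t\|\le\sqrt{512n/\theta}$. By \eqref{eq:AH}, the event
$E'$ that the sum of these differences is at least $n/2$ has probability at most
$e^{-\theta/1024}$.

On $\Omega=\{\Lambda=1\}\setminus(E\cup E')$ we sum \eqref{eq:pot} and get
\[
0\le\Phi_\tau<\frac n2-\tau+\frac n2 .
\]
So $\tau<n$ and $\Phi_\tau\le n$, which means that $\tau$ is not high. By
\eqref{eq:above} the only possible reason is $F_\tau-f(\uopt)<Br^2$. Then
\eqref{eq:st1} gives \eqref{eq:st2}. By \eqref{eq:Lambda} and \eqref{eq:theta},
\[
P(\Omega^c)\le2e^{-4\ell}+2e^{-\theta}+e^{-\theta/1024}\le5e^{-4\ell}
\le e^{-2\ell}.
\]

\Step{Step 4: The moment bound.}
By \eqref{eq:rise}, $0\le Z\le4\cdot2^\Lambda B$ on the whole probability space.
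By \eqref{eq:Lambda},
\[
E[2^{\ell\Lambda}]\le2^\ell+2\ell\int_1^\infty e^{\ell\lambda-4\ell\lambda^2}
\,d\lambda\le2^\ell+1\le3^\ell .\qedhere
\]
\end{proof}

\subsection{Analysis of AMSGD}
Let $R_J$ and $\ell_J$ be the parameters of stage $J$. We treat two cases
together. In the \emph{convex case} we set
\[
R_J=D,\qquad \cR(T,\ell)=GD\sqrt{\ell/T}.
\]
In the \emph{growth case} we assume that, for some $\mu>0$,
\begin{equation}\label{eq:growth}
f(u)-\min_\cC f\ge\frac\mu2\dist\bigl(u,\arg\min_\cC f\bigr)^2\qquad(u\in\cC),
\end{equation}
which holds if $f$ is $\mu$-strongly convex, and we set
\[
R_J=\frac{32KG}\mu\sqrt{\frac{\ell_J}{2^J}},\qquad
\cR(T,\ell)=\frac{G^2\ell}{\mu T}.
\]

\begin{thm}[Analysis of AMSGD]\label{thm:main}
In both cases the following hold, with an absolute constant $C$.
\begin{enumerate}
\item If $\ell_J=\ell\ge1$ for all $J$, then for every integer $T\ge1$
\[
\Bigl\|\max_{T\le t\le2T}f(u_t)-\min_\cC f\Bigr\|_\ell\le C\,\cR(T,\ell).
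\]
In particular, $\ell=1$ gives $E[M_T]\le C\cR(T,1)$. For $\delta\le1/e$, the
choice $\ell=\log(1/\delta)$ gives $M_T\le eC\,\cR(T,\log(1/\delta))$ with
probability at least $1-\delta$.
\item If $\delta\in(0,1)$ and $\ell_J=\log(3(J+1)^2/\delta)$, then with
probability at least $1-\delta$,
\[
f(u_t)-\min_\cC f\le C\,\cR\bigl(t,\ \log\log(8t)+\log(1/\delta)\bigr)
\qquad\text{for all }t\ge1 .
\]
\end{enumerate}
\end{thm}
\begin{proof}
\Step{Step 1: A recursion between stages.}
Let $\Gamma_J=f(u_{2^J})-\min f$. Let $B_J$, $Z_J$ and $\Omega_J$ be the
tolerance, the rise and the good event of Theorem~\ref{thm:stage} for stage $J$.
Each stage uses fresh examples, so that theorem applies conditionally on the
earlier stages.

In both cases $B_J$ is an absolute constant times $\cR(2^J,\ell_J)$, and
$B_{J+1}\ge B_J/2$. Also $\Gamma_0\le B_0$. Indeed $\Gamma_0\le GD$, while
\eqref{eq:growth} and the Lipschitz bound give $\Gamma_0\le2G^2/\mu$.

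In the convex case the maximum in \eqref{eq:st2} equals $1$. In the growth case
$B_J/R_J^2=\mu/32$, so \eqref{eq:growth} gives
$B_J\|u_{2^J}-\uopt\|^2/R_J^2\le\Gamma_J/16$. In both cases
\begin{equation}\label{eq:rec}
\Gamma_{J+1}\le7B_J+\Gamma_J/16\qquad\text{on }\Omega_J .
\end{equation}
Outside $\Omega_J$ we still have $\Gamma_{J+1}\le\Gamma_J+Z_J$.

\Step{Step 2: Proof of (1).}
The conditional probability of $\Omega_J^c$ is at most $e^{-2\ell}$, so
$\|\Gamma_J1_{\Omega_J^c}\|_\ell\le e^{-2}\|\Gamma_J\|_\ell$. Hence
\[
\|\Gamma_{J+1}\|_\ell\le7B_J+12B_J+\Bigl(\frac1{16}+e^{-2}\Bigr)\|\Gamma_J\|_\ell
\le19B_J+\frac14\|\Gamma_J\|_\ell .
\]
By induction $\|\Gamma_J\|_\ell\le76B_J$. If $2^J\le T<2^{J+1}$, then
\[
M_T\le\Gamma_J+Z_J+\Gamma_{J+1}+Z_{J+1},
\]
and so $\|M_T\|_\ell\le176B_J\le C\cR(T,\ell)$. The probability bound is Markov's
inequality.

\Step{Step 3: Proof of (2).}
Since $\sum_Je^{-2\ell_J}\le\delta$, all the $\Omega_J$ occur with probability at
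least $1-\delta$. Then \eqref{eq:rec} gives $\Gamma_J\le16B_J$ by induction. By
\eqref{eq:st1}, $f(u_t)-\min f\le22B_J$ for $2^J\le t\le2^{J+1}$. For such $t$ we
have $\ell_J\le C(\log\log(8t)+\log(1/\delta))$.
\end{proof}

\begin{rem}
The growth case contains the estimation of a mean under the square loss, where an
iterated logarithm is the known price of a guarantee for all times \cite{DH}. We
do not claim that it is necessary in the convex case of (2).
\end{rem}

\begin{rem}
The monitor can work with subgradients alone. In a vote, replace
$\varphi(u_{a'})-\varphi(u_a)$ by $\langle\partial\varphi(v),u_{a'}-u_a\rangle$,
with $v$ uniform on the segment from $u_a$ to $u_{a'}$. The law of the vote is
unchanged. What the monitor needs is the possibility of returning to stored
examples.
\end{rem}

\subsection{Learning rates that only see the size of the gradient}
The lower bound of \cite{KS} concerns deterministic schedules in high dimension.
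For the quantity $M_T$, an elementary argument covers random schedules as well as
the kind of adaptivity proposed in \cite{Sch}. Its first step uses long runs of
identical examples, in the spirit of the one-dimensional examples of \cite{JNN}.

\begin{thm}\label{thm:lower}
Let $\cC=[-1,1]$ and $G=1$, and fix $u_1$. Suppose that each $\varepsilon_t$ in
\eqref{eq:sgd} is a function of $t$, of the norms of the stochastic subgradients
up to and including step $t$, and of a random seed independent of the examples.
Let $\alpha\ge1$ be a nondecreasing function such that
$E[M_T]\le\alpha(T)/\sqrt T$ for all $T$ and all $\cD$. Then
$\alpha(T)\ge c\sqrt{\log T}$ for all large $T$, with an absolute constant $c>0$.
\end{thm}
\begin{proof}
All the subgradients below are chosen in $\{\pm1\}$. So $(\varepsilon_t)$ is the
same random sequence for all the distributions that we use, and it is independent
of the examples. Put $\Sigma_n=\sum_{n\le t<2n}\varepsilon_t$ and
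$k(n)=\lfloor\frac14\log_3n\rfloor$.

\Step{Step 1: Large learning rates cause spikes.}
Let $\cD$ be uniform on the three losses $|u|$, $u$ and $-u$, so that
$f(u)=|u|/3$. Take $n$ large, condition on the seed, and put $k=k(n)$ and
$x=\Sigma_nk/(4n)$. Suppose that the loss $-u$ is drawn throughout some
consecutive steps in $[n,2n)$ whose learning rates add up to at least $x$. Then
the iterate moves right by at least $x$ or reaches $1$, so
$M_n\ge\frac13\min(1,x/2)$.

This has probability at least $1/3$. To see it, cut $[n,2n)$ into at most $2n/k$
groups of at most $k$ consecutive steps. Call a group heavy if its learning rates
add up to at least $x$. The heavy groups carry at least $\Sigma_n/2$ in total. If
there are at least $\sqrt n$ of them, each independently produces the event with
probability at least $3^{-k}\ge n^{-1/4}$, which suffices. Otherwise some single
step has learning rate at least $\Sigma_n/(2k\sqrt n)\ge x$, and it produces the
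event with probability $1/3$. Therefore
\begin{equation}\label{eq:low1}
E\min\Bigl(1,\frac{\Sigma_nk(n)}{8n}\Bigr)\le\frac{9\alpha(n)}{\sqrt n}.
\end{equation}

\Step{Step 2: Small learning rates cannot follow a slope.}
Fix a large $T$ and write $\alpha=\alpha(T)$. We may assume
$\alpha\le\sqrt{\log T}$. Let $\gamma=2\alpha/\sqrt T$, and let $u_t^\pm$ be the
iterates for the losses $\xi^\pm u$, where $\xi^\pm$ is a random sign with mean
$\pm\gamma$. The errors are $\gamma(1\pm u_t^\pm)$, so the hypothesis gives
$E[u_T^--u_T^+]\ge1$.

We couple the two runs, using the same seed. Let
$n_0=\lfloor1/(100\gamma^2)\rfloor$. The Kullback--Leibler divergence per example
is at most $4\gamma^2$. By Pinsker's inequality we can make the first $n_0$
examples agree with probability at least $3/4$. We couple each later pair
independently, with $E|\xi^+-\xi^-|=2\gamma$. Since $\pi_\cC$ is $1$-Lipschitz,
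\begin{equation}\label{eq:low2}
1\le E|u_T^--u_T^+|\le\frac12+2E\min\Bigl(1,\gamma\sum_{n_0\le t<T}\varepsilon_t\Bigr).
\end{equation}

\Step{Step 3: Conclusion.}
Let $n$ range over the numbers $2^in_0\le T$, $i\ge0$. As $n_0\ge cT/\log T$, they
satisfy $k(n)\ge c\log T$ and $8\gamma n/k(n)\ge1$. Combining \eqref{eq:low2} and
\eqref{eq:low1},
\[
\frac14\le\sum_nE\min(1,\gamma\Sigma_n)
\le\sum_n\frac{8\gamma n}{k(n)}\cdot\frac{9\alpha}{\sqrt n}
\le\frac{C\alpha^2}{\log T}.\qedhere
\]
\end{proof}

\end{document}
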